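# Decentralized Online Learning with Kernels at the Cost of Transmitting the Answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network observe streams drawn from different distributions and want to minimize their average risk over a reproducing kernel Hilbert space. We determine, up to logarithmic factors, how much they must communicate to match a centralized learner with $n$ examples. For every Hölder continuous kernel on a compact domain, the answer is the kernel's maximal information gain $\gamma_n$. We give a one-pass method for arbitrary convex Lipschitz losses and arbitrary connected networks. It attains excess risk $\tilde O(n^{-1/2})$ with model order $\tilde O(\gamma_n)$, and it sends $\tilde O(\gamma_n)$ bits per link over its entire run. A lower bound for each kernel shows that this many bits, and this model order, are needed merely to describe a solution of that accuracy. The main tool is a stochastic cutting-plane method in which each cut is specified by one example, although the objective is a nonsmooth expectation. We also obtain convergence to the regularized minimizer in Hilbert norm at the centralized rate. For Sobolev kernels, we find the network size beyond which links of limited bandwidth prevent further speedup.

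## I. Introduction

We study networks of $V$ agents that learn a common function from locally observed data streams. The function belongs to a reproducing kernel Hilbert space (RKHS). The streams may have unrelated distributions, and the losses may be nonsmooth, as in support vector machines. Each agent should predict as well as a learner that sees all the data, should store a short kernel expansion, and should send little to its neighbors. The question is whether these three goals can be met together.

Koppel, Paternain, Richard and Ribeiro [1] formulated this problem and asked for an optimally sparse solution. Their agents exchange one input point and one function value with each neighbor in every round, and compress their functions by the greedy projections of [2]. The guarantees stated in [1] are asymptotic. With constant step sizes, they concern a neighborhood of the minimizer of a penalized objective. They leave open the attainable statistical rate, and the model order and communication that this rate requires.

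Much of the later work replaces the kernel by random features and exchanges whole coefficient vectors [3]. For identically distributed agents, such methods attain centralized rates for the square loss [4] and, after smoothing, for the quantile loss [5]. Their cost is the number of features times the number of iterations. Communication $\tilde O(\gamma_n)$ is known for distributed kernel bandits [6]. That result uses least squares, a common target function, and inputs that the learners choose through shared randomness.

The obstacle for general losses is already present in dimension $d$. Classical cutting-plane methods exchange $\tilde O(d)$ subgradients, hence $\tilde O(d^2)$ numbers [7]. For well-conditioned linear programs on stored data, interior point methods reduce this to $\tilde O(d^{3/2})$ numbers per machine, together with sampled rows [8], [9]. Nearly linear bounds are available for feasibility problems, where a violated constraint is a single data item [10]. A subgradient of an expected loss, however, averages over all the data. Streaming adds a further difficulty: for example, the minibatch method of [11] saves communication by using more memory.

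In this paper we show that the three goals are compatible. With $n$ examples in total, all agents obtain the same function, with excess risk $\tilde O(n^{-1/2})$ and model order $\tilde O(\gamma_n)$, after $\tilde O(\gamma_n)$ bits have crossed each link (Theorem 2). For every kernel, the last two bounds are optimal up to logarithms (Theorem 3). Learning the function therefore costs essentially no more communication than distributing it once it is known. To our knowledge, no bound nearly linear in $\gamma_n$ was known for nonsmooth losses and heterogeneous agents, even with stored data.

The method borrows several ideas. Cuts of fixed small leverage and a determinant potential come from Vaidya [12]. The multiplicative update is that of Cesa-Bianchi, Mansour and Stoltz [13], and the control variates follow Johnson and Zhang [14]. The transmission rule is related to online leverage and Lewis weight sampling [15], [16]. The dictionary rule is a streaming form of randomly pivoted Cholesky [17], for which Epperly [18] proved a spectral-norm bound in the offline case. The new ingredients are a cutting-plane guarantee measured by the absolute values of the cuts (Lemma 1), and a proof that convexity alone pays for this error when cuts are sampled (Lemma 2).

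Section II states the problem and Section III develops the algorithm. Section IV contains the upper and lower bounds, and Section V applies them to Gaussian and Sobolev kernels. Longer proofs are in the appendices.

## II. Problem Formulation

### A. Risk Minimization over a Network

Let $\mathcal G$ be a connected undirected graph with $V\ge2$ agents and diameter $D$. In each round, agent $i$ observes an independent copy of a random pair $(x_i,y_i)$ with $x_i\in\mathcal X\subset\mathbb R^p$. It has its own loss $\ell_i$. Let $\mathcal H$ be the RKHS of a kernel $\kappa$ on $\mathcal X$, with norm $\|\cdot\|$. Define

$$R(f)=\frac1V\sum_{i=1}^V\mathbb E\,\ell_i(f(x_i),y_i),\qquad R^*=\min_{\|f\|\le1}R(f).\tag{1}$$

The *excess risk* of $f$ is $R(f)-R^*$. We also treat the regularized problem of [1], whose solution is

$$f_\lambda^*=\arg\min_{f\in\mathcal H}\ R(f)+\tfrac\lambda2\|f\|^2 .\tag{2}$$

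In the worst case, a centralized learner with $n$ examples has excess risk $\Omega(n^{-1/2})$ in (1), and norm error $\Omega(\lambda^{-1}n^{-1/2})$ in (2). To see this, take a single input $x_0$ with $\kappa(x_0,x_0)=1$, the loss $-yf(x_0)$, and labels $y=\pm1$ of mean $\pm c/\sqrt n$.

A *word* is a string of $O(\log n)$ bits. A link can carry one word in each direction per round. The agents know a breadth-first spanning tree and have shared randomness. Local arithmetic is exact, but everything transmitted is a finite string. The notation $\tilde O$ hides powers of $\log(nV)$.

### B. Kernel Dictionaries and Information Gain

A function has *model order* $M$ if it is a linear combination of $M$ functions $\kappa(x,\cdot)$. The corresponding points form its *dictionary*. We measure the complexity of the kernel by its maximal information gain [19],

$$\gamma_n=\max_{x_1,\dots,x_n\in\mathcal X}\ln\det\big(I+[\kappa(x_j,x_k)]_{j,k\le n}\big),\tag{3}$$

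where we omit the customary factor $1/2$. This sequence is nondecreasing, and it is subadditive by Fischer's determinant inequality. The algorithm does not need to know it.

## III. Algorithm Development

Fix $n$ and set

$$L=\lceil\log_2n\rceil,\quad q=\Big\lfloor\frac n{9L^3}\Big\rfloor,\quad \rho=\frac1{1200L},\quad\eta=60L,\quad\nu=12\sqrt{L/q}.$$

We normalize the kernel and losses as in Assumptions 1 and 2 of Section IV.

### A. Slots, Announcements and Sums

The shared randomness selects independent uniform agents $i_1,i_2,\dots$. Agent $i_t$ owns *slot* $t$ and fills it with an unused observation $(x,y)$. The triples $z_t=(i_t,x,y)$ are independent and identically distributed, and (1) is the expected loss under their law.

We describe the algorithm sequentially, using two operations.

- In an *announcement*, the owner of a slot makes one word public before the next slot.
- In a *sum*, the agents contribute integers whose absolute values total at most $n^{O(1)}$, and the result becomes public.

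The public history determines when sums take place. Proposition 1 implements these operations on $\mathcal G$, with slots processed in parallel.

Inputs are rounded on arrival to a fixed set $\mathcal X_n\subset\mathcal X$ of size $n^{O(1)}$, chosen so that $\kappa(x,\cdot)$ moves by at most $1/n$. An input then fits in a word. We write $R'$ for the risk with rounded inputs, so that $|R'(f)-R(f)|\le\|f\|/n$.

### B. Randomized Subspace Selection

The first $n$ slots build a common dictionary, which starts empty. Let $P$ be the orthogonal projection onto the span of its kernel functions. The owner of input $x$ announces it with probability

$$1-\exp\big(-L\,\|(I-P)\kappa(x,\cdot)\|^2\big),\tag{4}$$

and announced points join the dictionary.

Let $M\le n$ be the final size. If $M=0$, the output is the zero function. Otherwise fix an orthonormal basis of the span, and let $f_w$ be the function with coordinates $w\in\mathbb R^M$. Then $f_w(x)=\langle a(x),w\rangle$, where $a$ is a public map with $\|a(x)\|\le1$.

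It remains to minimize, over the unit ball $\mathbb B\subset\mathbb R^M$, a function of the form

$$F(w)=\mathbb E_z\,\varphi_z(\langle a(x),w\rangle)+h(w).\tag{5}$$

Here $\varphi_z$ is convex, $1$-Lipschitz, zero at zero, and known to the owner of $z$. The function $h$ is public, convex and differentiable, with $h(0)=0$ and $\|\nabla h\|\le1$ on $\mathbb B$. For problem (1) we take $\varphi_z(s)=\ell_i(s,y)-\ell_i(0,y)$ and $h=0$. Write $F^*=\min_{\mathbb B}F\in[-2,0]$.

### C. Stochastic Cutting Planes

Let $m=M+1$. We identify $g\in\mathbb R^m$ with the affine function $g(w)=\langle g,(w,1)\rangle$. In particular, a constant $\theta$ is the vector $(0,\dots,0,\theta)$.

The agents keep a public list of vectors $b_j\in\mathbb R^m$, each with two weights $p_j^+$ and $p_j^-$. Define

$$A=\sum_jb_jb_j^\top,\qquad u=A^{-1}\sum_j(p_j^+-p_j^-)\,b_j .\tag{6}$$

Initially the list contains $1/\rho$ copies of $\sqrt\rho$ times each coordinate vector, and all weights equal $1$. Thus $A=I$ at the start. Write $\|v\|_{A^{-1}}^2=v^\top A^{-1}v$. To *cut along* $v\ne0$, the agents compute

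$$b=\frac{\sqrt\rho\,v}{\|v\|_{A^{-1}}},\qquad p_j^\pm\leftarrow p_j^\pm\big(1\mp\eta\,b_j^\top A^{-1}b\big)\quad\text{for all }j,\tag{7}$$

and then append $b$ with both weights equal to $1$. The appended vectors are called *cuts*.

Write $u=(u',\tau)$ with $\tau\in\mathbb R$. If $\|u'\|<\tau$, the current *query point* is $w=u'/\tau\in\mathbb B$. Otherwise the agents make a *boundary cut* along $(e,-1)$, where $e=u'/\|u'\|$, or $e$ is a fixed unit vector if $u'=0$. Boundary cuts need no communication.

For $w\in\mathbb B$, let $g_z^w$ be the tangent at $w$ to $\varphi_z(\langle a(x),\cdot\rangle)$, formed with the right derivative. It equals $(\sigma a(x),c)$ for some $|\sigma|\le1$ and $c\in[-2,0]$. Let $g_h^w$ be the tangent to $h$ at $w$. Both vectors have norm at most $\sqrt5$.

**Algorithm 1: Level test at $\theta\in[-2,0]$**

1. Initialize the list. Make boundary cuts until there is a query point.
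2. For each epoch $r=1,\dots,L$, do the following.
   - *Reference.* If $r=1$, let $\bar g_z=g_z^0$. Otherwise let $\bar g_z$ be the average of $g_z^w$ over the query points $w$ used in the $q$ scanning slots of epoch $r-1$, counted with multiplicity. The owner of any new $z$ can compute it.
   - *Mean.* Use $q$ slots and $m$ sums to compute the sample mean $\mu$ of $\bar g_z$. Each coordinate of each term is first rounded toward zero to a multiple of $n^{-2}$.
   - *Scan.* In each of $q$ further slots, let $w$ be the query point. The owner writes $g_z^w-\bar g_z=(\sigma a(x),c)$ with $\sigma,c\in[-2,2]$, rounds $\sigma,c$ toward zero to multiples of $1/n$, and forms
   $$v=(\sigma a(x),c)+\mu+g_h^w-\theta .\tag{8}$$
   With probability $2^{r-L}\|v\|_{A^{-1}}/10$, it announces $(x,\sigma,c)$. If it does, all agents cut along $v$ and then make boundary cuts until there is a query point.
3. Return all query points produced. If at any time the Euclidean norms of the cuts sum to more than $n^3$, *abandon* the test and return the points produced so far.

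The announcement probability is at most $1$, because $A\succeq I$ and $\|v\|\le2\sqrt2+2\sqrt5+2<10$.

**Algorithm 2: Sampled Cutting-Plane Method**

1. Select the dictionary by (4).
2. Set $\theta_-=-2$, $\theta_+=0$ and $\hat w=0$. Repeat the following $L$ times.
   - Run Algorithm 1 at $\theta=(\theta_-+\theta_+)/2$, independently $3L$ times.
   - After each run, estimate $F$ at all returned points from $q$ new slots. This takes one sum per point, with loss values rounded toward zero to multiples of $n^{-2}$.
   - If some estimate is at most $\theta+2\nu$, let $\hat w$ be the first such point and set $\theta_+=\theta$. Otherwise set $\theta_-=\theta$.
3. Output $\hat f=f_{\hat w}$.

**Remark 1.** For a nonsmooth loss, the slope of $g_z^w-\bar g_z$ need not become small, so the usual analysis of variance reduction does not apply. Its *value* at a fixed comparator is better behaved. It is the difference of two tangents to the same convex function, so it is bounded by the gaps between that function and the tangents. The same gaps make the expected cuts deeper. Lemma 1 charges only for values at the comparator, which lets these two effects cancel.

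## IV. Convergence Analysis

We use the following conditions. In all upper bounds, $n$ exceeds an absolute constant.

**Assumption 1.** The set $\mathcal X$ is compact, $\max_x\kappa(x,x)=1$, and $x\mapsto\kappa(x,\cdot)\in\mathcal H$ is Hölder continuous.

**Assumption 2.** Each $\ell_i(\cdot,y)$ is convex and $1$-Lipschitz, and $\mathbb E|\ell_i(0,y_i)|<\infty$.

The unit constants here and in (1) are a choice of scale. Hölder continuity provides the set $\mathcal X_n$, and its parameters and $p$ enter the constant in the word length. Assumption 2 covers the hinge, logistic, absolute and quantile losses. Nothing relates the distributions of different agents.

The first two results reduce the network problem to the sequential problem (5).

**Proposition 1.** *Consider a sequential procedure with at most $N\le n^{O(1)}$ slots, and let $K$ be its total number of announcements and sums. It can be simulated exactly on $\mathcal G$ with $O(K)$ words per tree link and no other messages. Each agent buffers $O(D+\log(NV))$ observations. With probability at least $1-N^{-3}$, the simulation takes $O(N/V+(K+1)D+\log(NV))$ rounds.*

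*Proof.* See Appendix A. ∎

**Proposition 2.** *With probability at least $1-3n^{-3}$, the dictionary has size $M\le21L\gamma_n$, and for the rounded input $x$ of a new slot,*

$$\mathbb E\,|f(x)-Pf(x)|\le6\sqrt{L/n}\;\|f-Pf\|\qquad\text{for all }f\in\mathcal H.\tag{9}$$

*Proof.* See Appendix B. ∎

The next lemma is deterministic. Put $\Phi=\sum_j(p_j^++p_j^-)$ and $\psi(s)=s+|s|/5$.

**Lemma 1 (Cuts).** *The following hold for every sequence of cuts.*

1. *All weights stay positive. A cut $b$ changes $\Phi$ by $2-\eta\langle b,u\rangle$, where $u$ is taken before the cut.*
2. *Whenever $\Phi\le n^6$, every $w\in\mathbb B$ satisfies $\sum_{\text{cuts}}\psi(b(w))\ge-\frac15\sqrt{2m/\rho}$.*
3. *While $\sum_{\text{cuts}}\|b\|\le n^3$, there are $O(mL^2)$ cuts, and the next cut has norm at most $n^3$.*

*Proof.* See Appendix C. ∎

**Lemma 2 (Level test).** *Let $\zeta=40\sqrt m/(\rho q)$. If $\theta\ge F^*+3\nu+2\zeta$, then with probability at least $1/2$, Algorithm 1 returns a point $w$ with $F(w)<\theta+\nu$.*

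*Proof.* See Appendix D. ∎

These lemmas give the finite-dimensional result.

**Theorem 1.** *Let $1\le M\le n$ and let $F$ have the form (5). Step 2 of Algorithm 2 uses at most $n$ slots and $O(ML^4)$ announcements and sums. With probability at least $1-2Ln^{-3}$,*

$$F(\hat w)-F^*\le\varepsilon_n:=7\nu+2\zeta=O\Big(\frac{L^2}{\sqrt n}+\frac{L^4\sqrt M}{n}\Big).\tag{10}$$

*Proof.* There are $3L^2$ runs. Each uses at most $(2L+1)q$ slots, including the estimation of $F$, so the total is at most $9L^3q\le n$. By Lemma 1(3), each run has $O(mL^2)$ announcements, query points and sums.

By Hoeffding's inequality, each estimate errs by more than $\nu$ with probability at most $2e^{-60L}$. At a level $\theta\ge F^*+3\nu+2\zeta$, Lemma 2 shows that all $3L$ runs fail with probability at most $n^{-3}$. The union of these bad events has probability at most $2Ln^{-3}$.

Outside this union, bisection preserves the inequalities $F(\hat w)\le\theta_++3\nu$ and $F^*\ge\theta_--3\nu-2\zeta$. At the end $\theta_+-\theta_-\le2/n\le\nu$, which gives (10). ∎

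We can now state the main result.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 makes one pass over at most $2n$ examples. All agents output the same $\hat f$, and $\|\hat f\|\le1$. With probability at least $1-n^{-2}$, the following hold.*

1. *The excess risk is $R(\hat f)-R^*=O(L^4/\sqrt n)$.*
2. *The model order is $O(\gamma_nL)$.*
3. *Each tree link carries $O(\gamma_nL^5)$ words in total, and no other link is used.*
4. *The algorithm ends after $O(n/V+D\gamma_nL^5+\log V)$ rounds.*
5. *Each agent retains $O(\gamma_nL^5)$ words and $O(D+\log(nV))$ recent observations. The matrices it computes from them have $\tilde O(\gamma_n^2)$ entries.*

*Proof.* Let $f^*$ attain $R^*$. Then $\|Pf^*\|\le1$, and (9) gives $R'(Pf^*)\le R'(f^*)+6\sqrt{L/n}$. Since $F(w)=R'(f_w)-R'(0)$, Theorem 1 yields

$$R(\hat f)-R^*\le\varepsilon_n+6\sqrt{L/n}+2/n.$$

This proves (1), because $M\le n$. Parts (2)–(4) follow from Propositions 1 and 2 and the count in Theorem 1. Apart from its buffer, an agent needs only the public history and one integer counter for each pending sum, which gives (5). The failure probabilities total at most $(2L+4)n^{-3}\le n^{-2}$. ∎

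In particular, $T$ rounds suffice for excess risk $\tilde O((VT)^{-1/2})$ once $T$ exceeds $D\gamma_{VT}$ by a polylogarithmic factor. The same method solves the regularized problem.

**Corollary 1.** *For every $\lambda>0$, the agents can compute a common $\hat f$ of model order $O(\gamma_nL)$ such that*

$$\|\hat f-f^*_\lambda\|=O\big(L^4/(\lambda\sqrt n)\big)$$

*with probability at least $1-n^{-2}$. The other resource bounds of Theorem 2 grow by a factor $O(\log L)$.*

*Proof.* See Appendix E. ∎

Restarting with $n$ doubled each time gives almost sure convergence to $f^*_\lambda$ itself, by the Borel–Cantelli lemma. Consensus is exact after every stage.

**Remark 2.** If the agents store the $n$ examples used for the dictionary, the logarithms in the excess risk disappear. Run Step 2 with $n^2$ in place of $n$, on slots resampled from these examples. The optimization error on the empirical risk is then $\tilde O(1/n)$. By (11) in Appendix B, projection costs at most $2/\sqrt n$ in empirical risk. The empirical and true risks, each centered at $f=0$, differ uniformly on the unit ball by $O(n^{-1/2})$ in expectation [20]. The expected excess risk is therefore $O(n^{-1/2})$, with the same bounds on model order and communication.

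We turn to the converse. An agent's output may be any function of its own data, the random coins, and the bit string it receives. This string records everything the agent learns from the network, including message arrival times and links. Over $T$ rounds, recording these adds $O(\log(VT))$ bits per message.

**Theorem 3.** *Fix a kernel satisfying Assumption 1, a network, and a nonempty set $U$ of at most $V/2$ agents. Let $n\ge1$ and $s_n=\gamma_n/\ln(n+1)-1$. There is a finite family of instances with the absolute loss, supported on a common set of at most $n$ inputs, with the following property.*

*Suppose that on every instance, each agent in $U$ attains excess risk at most $1/(16\sqrt n)$ with probability at least $1/2$, using any number of examples and rounds. Then:*

1. *On a uniformly random instance, each agent in $U$ receives more than $s_n/6-4$ bits with probability at least $1/3$.*
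2. *If the outputs always have model order at most $M$, with dictionaries in a fixed finite set $\mathcal X_0$, then*
$$M\ge\frac{s_n/8-1}{\ln\big((n+1)|\mathcal X_0|\big)}.$$

*Proof.* See Appendix F. ∎

Part (2) covers dictionaries of observed or rounded inputs. To compare with Theorem 2, consider accuracy $\Lambda/\sqrt n$ with $1\le\Lambda\le\sqrt n/16$, and apply Theorem 3 with $n'=\lfloor n/(256\Lambda^2)\rfloor$. Subadditivity gives $\gamma_{n'}=\Omega(\gamma_n/\Lambda^2)$. Hence, up to logarithmic factors, centralized accuracy requires model order $\gamma_n$ and total communication $V\gamma_n$. Algorithm 2 attains both.

## V. Examples

### A. Gaussian Kernels

For a Gaussian kernel of fixed bandwidth on a compact subset of $\mathbb R^p$, one has $\gamma_n=O(\log^{p+1}n)$ [19]. Binary kernel support vector machines and kernel logistic regression therefore reach excess risk $\tilde O(n^{-1/2})$ with model order $O(\log^{p+2}n)$. Each link carries $O(\log^{p+6}n)$ words in total, however different the agents' distributions are.

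### B. Sobolev Kernels

On $[0,1]^p$, let $\kappa(x,x')=\sum_{k\in\mathbb Z^p}\lambda_k\cos(2\pi k\cdot(x-x'))$, where $\lambda_k\propto(1+|k|^2)^{-\beta}$ and $\beta>p/2$. Then $\gamma_n=\Theta(n^{p/(2\beta)})$. For the upper bound, Hadamard's inequality in the Fourier basis gives $\gamma_n\le\sum_k\ln(1+n\lambda_k)$. For the lower bound, the Gram matrix of a regular grid of $n'=\lfloor n^{1/p}\rfloor^p$ points has an eigenvalue at least $n'\lambda_k$ for each grid frequency $k$.

**Corollary 2.** *For this kernel, allow $T$ rounds with $O(\log(VT))$ bits per link per round. Suppose the diameter and minimum degree of $\mathcal G$ are polylogarithmic in $VT$. The smallest excess risk that all agents can guarantee with probability $3/4$ is, up to powers of $\log(VT)$,*

$$(VT)^{-1/2}+T^{-\beta/p}.$$

*Proof.* For the upper bound, apply Theorem 2 with $n$ equal to $\min\{VT,T^{2\beta/p}\}$ divided by a suitable power of $\log(VT)$. If this $n$ is too small for the theorem, the zero function suffices.

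The first term is a lower bound even for a centralized learner. For the second, an agent of minimum degree receives $\tilde O(T)$ bits. Choose $n=\tilde O(T^{2\beta/p})$ so that $s_n/6-4$ exceeds this number, and apply Theorem 3(1). ∎

The hypothesis holds for stars, balanced trees, hypercubes and bounded-degree expanders. On these networks, adding agents gives the full statistical speedup until $V\approx T^{2\beta/p-1}$. Beyond that size, no algorithm gains more than logarithmic factors in the worst case.

## VI. Conclusion

Centralized accuracy, optimal sparsity and optimal communication can be attained together in decentralized kernel learning, up to logarithmic factors. The information gain of the kernel determines the last two. Nonsmooth losses, heterogeneous agents and one-pass access to the data do not change this answer.

The constants and logarithmic powers are large, and we make no claim about practical performance. The method relays some input points along a fixed spanning tree, so it does not address privacy or link failures. We do not know whether the product $D\gamma_n$ in the number of rounds is necessary on networks of large diameter.

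## Appendix A: Proof of Proposition 1

Let $B=D+\lceil24\ln(NV)\rceil$. Divide the public schedule into consecutive maximal blocks in which no agent owns more than $B$ slots. At the start of a block, the agents spend $B$ rounds collecting observations, and draw the private coins for their slots. Observations that arrive at other times are ignored.

The block is processed in sweeps. In a sweep, each agent provisionally processes its remaining slots, up to the end of the block or the next sum, assuming that nobody announces. It notes its first intended announcement and the slot number. The earliest of these announcements travels up the tree, one depth level per round, and is broadcast down. Agents with nothing to report stay silent.

If there is an announcement, all work up to its slot is committed. Later provisional work is discarded and redone with the same observations and coins. If there is none, all provisional work is committed. By induction on sweeps, this reproduces the sequential execution exactly.

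A sweep or a sum takes $O(D)$ rounds and $O(1)$ words per tree link. A sweep without an announcement sends nothing, and the number of such sweeps is at most the number of blocks plus the number of sums.

By Chernoff's bound, a given agent owns more than $B$ of $\lfloor VB/2\rfloor$ given consecutive slots with probability at most $e^{-B/6}\le(NV)^{-4}$. A union bound shows that, with probability at least $1-N^{-3}$, there are $O(1+N/(VB))$ blocks. Since $B\ge D$, the time bound follows. ∎

## Appendix B: Proof of Proposition 2

Condition on the inputs and work in the span of the vectors $\phi_j=\kappa(x_j,\cdot)$, $j\le n$. Let $C_j=\sum_{k\le j}\phi_k\phi_k^\top$, and let $Q_j$ project onto the orthogonal complement of the dictionary span after slot $j$. Let $S_j$ be the operator $LQ_jC_jQ_j$ on the range of $Q_j$. Set $\Psi_j=\operatorname{tr}e^{S_j}$, so that $\Psi_0\le n$.

We claim that $\Psi_j$ is a supermartingale. Put $r_j=Q_{j-1}\phi_j$. If $r_j=0$, nothing changes. Otherwise let

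$$\hat r=r_j/\|r_j\|,\qquad t=L\|r_j\|^2,\qquad \omega=\langle\hat r,e^{S_{j-1}}\hat r\rangle .$$

With probability $e^{-t}$ the point is not selected, and $S_j=S_{j-1}+t\hat r\hat r^\top$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ then gives $\Psi_j\le\Psi_{j-1}+(e^t-1)\omega$.

With probability $1-e^{-t}$ the point is selected, and $S_j$ is the compression of $S_{j-1}$ to $\hat r^\perp$. Jensen's inequality, applied in an eigenbasis of $S_j$, gives $\Psi_j\le\Psi_{j-1}-\omega$. The two bounds average to $\Psi_{j-1}$, which proves the claim.

By the maximal inequality, with probability at least $1-n^{-3}$ we have $\Psi_j\le n^4$ for all $j$. Then

$$\|Q_jC_jQ_j\|\le4\qquad\text{for all }j\le n.\tag{11}$$

Let $l_j=\phi_j^\top(I+C_{j-1})^{-1}\phi_j\in[0,1]$. Under (11), the Cauchy–Schwarz inequality gives

$$\|r_j\|^2=\langle\hat r,\phi_j\rangle^2\le\langle\hat r,(I+C_{j-1})\hat r\rangle\,l_j\le5l_j\le10\ln(1+l_j).$$

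Since $\prod_j(1+l_j)=\det(I+C_n)\le e^{\gamma_n}$, the selection probabilities $\pi_j\le L\|r_j\|^2$ sum to at most $10L\gamma_n$.

Conditioning slot by slot shows that $\mathbb E\exp(M-(e-1)\sum_j\pi_j)\le1$. Thus $M\le(e-1)\sum_j\pi_j+3L$ except with probability $n^{-3}$. As $\gamma_n\ge\ln(1+n)\ge1$, we obtain $M\le21L\gamma_n$.

Now remove the conditioning on the inputs. The unit ball of $\mathcal H$ has Rademacher average at most $n^{-1/2}$ [20]. By symmetrization, contraction and McDiarmid's inequality, except with probability $n^{-3}$,

$$\mathbb E|g(x)|\le\frac1n\sum_j|g(x_j)|+\frac2{\sqrt n}+\sqrt{\frac{3L}{2n}}\qquad\text{for all }\|g\|\le1.$$

If $g$ is also orthogonal to the dictionary span, (11) gives $\sum_jg(x_j)^2\le4$. The empirical term is then at most $2/\sqrt n$, and (9) follows by scaling. ∎

## Appendix C: Proof of Lemma 1

Let $A_k$ be the matrix just before cut $b_k$. For each $b_j$ already in the list at that time, put $c_{jk}=b_j^\top A_k^{-1}b_k$.

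We have $b_k^\top A_k^{-1}b_k=\rho$. We also have $b_j^\top A_k^{-1}b_j\le\rho$, because this holds when $b_j$ enters the list and $A$ only increases. Hence $|c_{jk}|\le\rho$ and $\eta|c_{jk}|\le1/20$, so the weights stay positive. At cut $k$, the sum of the old weights changes by

$$-\eta\sum_j(p_j^+-p_j^-)c_{jk}=-\eta\langle b_k,u\rangle,$$

and the new weights add $2$. This proves (1).

By the Sherman–Morrison formula, cut $k$ decreases $b_j^\top A^{-1}b_j$ by $c_{jk}^2/(1+\rho)$. Therefore $\sum_kc_{jk}^2\le2\rho$, however many cuts are made. Let $\xi_j=\sum_kc_{jk}$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,

$$\ln\Phi\ge\max_\pm\ln p_j^\pm\ge\eta|\xi_j|-2\eta^2\rho .$$

If $\Phi\le n^6$, it follows that $|\xi_j|\le6L/\eta+2\eta\rho=1/5$ for every $j$.

Next, $b_k=A_kA_k^{-1}b_k=\sum_jc_{jk}b_j$. Summing over the cuts gives

$$\sum_{\text{cuts}}b_k=\sum_{\text{all }j}\xi_jb_j .$$

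Evaluate both sides at $w\in\mathbb B$ and use $|\xi_j|\le1/5$. This gives

$$\sum_{\text{cuts}}\psi(b_k(w))\ge-\frac15\sum_{\text{initial }j}|b_j(w)|=-\frac{\|(w,1)\|_1}{5\sqrt\rho}\ge-\frac15\sqrt{2m/\rho},$$

which is (2).

After $k$ cuts, $\det A=(1+\rho)^k$. Under the hypothesis of (3), $\|A\|\le1+n^6$, so $k\le m\ln(1+n^6)/\ln(1+\rho)=O(mL^2)$. The next cut satisfies $\|b\|^2\le\rho\|A\|\le n^6$. ∎

## Appendix D: Proof of Lemma 2

For the analysis, stop the test at the first of the following events.

- (a) A query point with $F(w)<\theta+\nu$ is produced.
- (b) A mean is computed with $\|\mu-\mathbb E_z\bar g_z\|>8\sqrt{L/q}$.
- (c) The test is abandoned.
- (d) The last epoch ends.

We show that (b), (c) and (d) together cause the stop with probability less than $1/2$. All sums below run up to the stop. By Lemma 1(3), there are $O(mL^2)$ cuts, of total norm at most $2n^3$. In particular, the number of steps is bounded, so conditional expectations may be summed.

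**Step 1: The means.** Given the past, the terms averaged in $\mu$ are independent and have norm at most $\sqrt5$. Before rounding, the expected error of their mean is at most $\sqrt{5/q}$. By McDiarmid's inequality, the error exceeds this by $\sqrt{30L/q}$ with probability at most $n^{-3}$. Rounding adds at most $\sqrt m/n^2\le1/n$. Hence (b) has probability at most $Ln^{-3}$.

In every scanning slot before the stop, we therefore have

$$v=g_z^w+g_h^w-\bar g_z+\mathbb E_z\bar g_z-\theta+\delta,\qquad\sup_{w'\in\mathbb B}|\delta(w')|\le8\sqrt{2L/q}+\frac2n\le\nu .\tag{12}$$

Give each scanning slot of epoch $r$ the weight $\alpha=2^{r-L}\sqrt\rho/10$. Let $b$ be the cut announced in the slot, with $b=0$ if there is none. By (7) and the announcement probability, every continuous positively homogeneous function $\chi$ satisfies

$$\mathbb E[\chi(b)\mid\text{past}]=\alpha\,\mathbb E_z\chi(v).\tag{13}$$

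**Step 2: The potential stays small.** In a scanning slot, $u=\tau(w,1)$ with $\tau>0$. Since (a) has not occurred, (12) and (13) give

$$\mathbb E[\langle b,u\rangle\mid\text{past}]\ge\alpha\tau\,(F(w)-\theta-\nu)\ge0 .$$

For a boundary cut, $\langle b,u\rangle$ is a positive multiple of $\|u'\|-\tau\ge0$. By Lemma 1(1), the final potential satisfies $\mathbb E\Phi\le2m/\rho+O(mL^2)\le n^2$. Thus $\Phi>n^6$ with probability at most $n^{-4}$.

Let $w^*$ minimize $F$ on $\mathbb B$, and define

$$w^\circ=(1-1/n)w^*,\qquad Z=\sum_{\text{cuts}}\psi(b(w^\circ)).$$

The bound on the total norm gives $Z\ge-3n^3$ always. Together with Lemma 1(2), this yields

$$\mathbb EZ\ge-\tfrac15\sqrt{2m/\rho}-1 .\tag{14}$$

**Step 3: The drift of $Z$.** Since $F$ is $2$-Lipschitz and $2/n\le\nu$, we have $\Gamma:=\theta-F(w^\circ)\ge2\nu+2\zeta$. In a scanning slot, define the gaps

$$d_z=\varphi_z(\langle a(x),w^\circ\rangle)+h(w^\circ)-(g_z^w+g_h^w)(w^\circ),\qquad \bar d_z=\varphi_z(\langle a(x),w^\circ\rangle)-\bar g_z(w^\circ).$$

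Both are nonnegative by convexity. Write $d=\mathbb E_zd_z$ and $\bar d=\mathbb E_z\bar d_z$. Equation (12) gives

$$v(w^\circ)=-\Gamma-d_z+\bar d_z-\bar d+\delta(w^\circ).$$

Hence $\mathbb E_zv(w^\circ)\le-\Gamma-d+\nu$ and $\mathbb E_z|v(w^\circ)|\le\Gamma+d+2\bar d+\nu$. It follows that

$$\mathbb E_z\psi(v(w^\circ))\le-\tfrac45\Gamma+\tfrac65\nu-\tfrac45d+\tfrac25\bar d\le-\zeta-\tfrac45d+\tfrac25\bar d .\tag{15}$$

In epoch $1$, we have $\bar d\le2$, and the slot weights total at most $1$. In epoch $r\ge2$, the value $\bar d$ is at most the average of $d$ over the completed epoch $r-1$. Epoch $r$ has at most $q$ scanning slots, each with twice the weight of a slot in epoch $r-1$. Therefore, on every sample path,

$$\sum\alpha\bar d\le2+2\sum\alpha d .\tag{16}$$

A boundary cut is a positive multiple of $(e,-1)$. Since $\|w^\circ\|\le1-1/n$, it satisfies $b(w^\circ)\le-\|b\|/(\sqrt2\,n)$, and so $\psi(b(w^\circ))\le-\|b\|/(2n)$.

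Let $W=\sum\alpha$, and let $S$ be the total norm of the boundary cuts. We sum (15) using (13). By (16), the terms in $d$ cancel, and we obtain

$$\mathbb EZ\le-\zeta\,\mathbb EW-\frac{\mathbb ES}{2n}+1 .\tag{17}$$

**Step 4: The remaining stopping events.** Comparing (14) and (17) gives

$$\zeta\,\mathbb EW+\frac{\mathbb ES}{2n}\le\tfrac15\sqrt{2m/\rho}+2\le\sqrt{m/\rho}.$$

In case (d), the last epoch alone gives $W\ge q\sqrt\rho/10$. By Markov's inequality, (d) has probability at most $10\sqrt m/(\rho q\zeta)=1/4$.

By (13) and $\|v\|\le10$, the expected total norm of all cuts is at most

$$10\,\mathbb EW+\mathbb ES\le2q\sqrt\rho+2n\sqrt{m/\rho}\le n^2 .$$

So (c) has probability at most $1/n$. Finally, $Ln^{-3}+1/n+1/4<1/2$. ∎

## Appendix E: Proof of Corollary 1

Let $G(f)=R'(f)+\frac\lambda2\|f\|^2$. Let $f'$ minimize $G$ over $\mathcal H$, and let $f_{w^*}$ minimize it over the dictionary span. Since $R$ and $R'$ are $1$-Lipschitz, the functions $f_\lambda^*$, $f'$ and $f_{w^*}$ have norm at most $1/\lambda$.

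Rounding gives $G(f_\lambda^*)-G(f')\le2/(\lambda n)$. By strong convexity, $\|f_\lambda^*-f'\|\le2/(\lambda\sqrt n)$. With $\varepsilon'=6\sqrt{L/n}$, inequality (9) gives

$$G(f_{w^*})-G(f')\le G(Pf')-G(f')\le\varepsilon'\|f'-Pf'\|-\tfrac\lambda2\|f'-Pf'\|^2\le\frac{\varepsilon'^2}{2\lambda}.$$

Hence $\|f_{w^*}-f'\|\le\varepsilon'/\lambda$. It remains to approximate $w^*$.

Start from $w_0=0$ and $r_0=1/\lambda$. Suppose that $\|w_k\|\le1/\lambda$ and $\|w_k-w^*\|\le r_k\le1/\lambda$. The function

$$F(w)=\frac{G(f_{w_k+r_kw})-G(f_{w_k})}{2r_k}$$

has the form (5), since its quadratic part has gradient $\lambda(w_k+r_kw)/2$, of norm at most $1$ on $\mathbb B$. Apply Theorem 1, and let $w_{k+1}$ be the projection of $w_k+r_k\hat w$ onto the ball of radius $1/\lambda$. Strong convexity gives

$$\|w_{k+1}-w^*\|\le r_{k+1}:=\sqrt{4\varepsilon_nr_k/\lambda}.$$

For large $n$ we have $1/n\le4\varepsilon_n\le1$, so $\lambda r_k=(4\varepsilon_n)^{1-2^{-k}}\le1$. After $k=\lceil\log_2L\rceil$ stages, $\lambda r_k\le4\varepsilon_nn^{1/L}\le8\varepsilon_n$. The triangle inequality and a union bound over the stages complete the proof. ∎

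## Appendix F: Proof of Theorem 3

We may assume that $s_n>0$.

**Separated points.** Let $\mathbf K$ be a Gram matrix attaining (3). Choose an index set $S$ that maximizes $\binom n{|S|}\det\mathbf K_S$, where $\mathbf K_S$ is the principal submatrix, and put $s=|S|$. Since $\det\mathbf K_S\le1$,

$$e^{\gamma_n}=\sum_{S'}\det\mathbf K_{S'}\le(n+1)\binom ns\det\mathbf K_S\le(n+1)^{s+1}.$$

Thus $s\ge s_n$. Label the points in $S$ as $x_1,\dots,x_s$. By the choice of $S$, the squared distance from $\kappa(x_j,\cdot)$ to the span of the other $s-1$ kernel functions is

$$\frac{\det\mathbf K_S}{\det\mathbf K_{S\setminus j}}\ge\binom n{s-1}\Big/\binom ns\ge\frac sn .$$

Consequently there are $g_j\in\mathcal H$ with $g_j(x_k)=\mathbf 1\{j=k\}$ and $\|g_j\|^2\le n/s$.

**Instances.** For $\sigma\in\{\pm1\}^s$, let $f_\sigma=\frac1{2\sqrt n}\sum_j\sigma_jg_j$. For uniform $\sigma$ we have $\mathbb E\|f_\sigma\|^2\le1/4$. Hence the set $\Sigma=\{\sigma:\|f_\sigma\|\le1\}$ has at least $\frac342^s$ elements.

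In instance $\sigma\in\Sigma$, all inputs are uniform on $x_1,\dots,x_s$. Agents outside $U$ observe $y=f_\sigma(x)$. Agents in $U$ observe an independent uniform sign $y$, so their risk is at least $1$, with equality on the unit ball. Thus $f_\sigma$ is optimal, and every $f$ satisfies

$$R(f)-R^*\ge\frac1{2s}\sum_j\Big|f(x_j)-\frac{\sigma_j}{2\sqrt n}\Big| .$$

If the excess risk is at most $1/(16\sqrt n)$, the signs of the values $f(x_j)$ differ from $\sigma$ in at most $s/4$ places. Here zero counts as positive. By Hoeffding's inequality, one sign pattern is this close to at most a fraction $\frac43e^{-s/8}$ of $\Sigma$.

**Counting.** Fix $i\in U$. Condition on the coins and on the data of agent $i$, which are independent of $\sigma$. Received strings of length at most $B$ produce fewer than $2^{B+1}$ outputs. For $B=s/6-4$, the agent therefore succeeds after receiving at most $B$ bits with probability at most

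$$\tfrac43\,2^{B+1}e^{-s/8}\le\tfrac16 .$$

It succeeds with probability at least $1/2$, which proves (1).

For (2), the signs of functions in a space of dimension at most $M$ form a class of VC dimension at most $M$. By Sauer's lemma, they take at most $(s+1)^M$ patterns on $s$ points. Every output lies in one of at most $|\mathcal X_0|^M$ such spaces, and every $\sigma\in\Sigma$ must be close to one of the resulting patterns. Hence

$$\big((s+1)|\mathcal X_0|\big)^M\cdot\tfrac43e^{-s/8}\ge1 .$$

Since $s_n\le s\le n$, this gives (2). ∎
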